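\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\wto}{\xrightarrow{w}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Limit laws for mixed free and Boolean powers]{Limit laws and domains of attraction for mixed free and Boolean convolution powers}
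\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the weak limits of $D_a((\mu^{\boxplus N})^{\uplus M})$ as $N\to\infty$ through real values, where $\mu$ is an arbitrary probability measure on $\R$ and $a=a(N)$, $M=M(N)$ are positive. If $M$ is bounded or continuous, the possible non-degenerate limits are exactly the Cauchy distributions, a family of laws given by the Lambert $W$ function, the Boolean powers of free strictly stable laws, and the Boolean strictly stable laws. If $M\to0$, only the first two families occur, and we give explicit necessary and sufficient conditions on $\mu$, $a$ and $M$ for convergence to each of their members. This extends a theorem of Huang, Sakuma, Tseng and Ueda for centered measures with finite variance.
\end{abstract}

\maketitle

\section{Introduction}

Taken separately, the additive free convolution $\boxplus$ and the additive Boolean convolution $\uplus$ have the same limit theory as the classical convolution. Bercovici and Pata \cite{BP} showed that the three kinds of stable laws correspond to each other and share their domains of attraction. The two convolutions interact through the Belinschi--Nica semigroup \cite{BN}
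\[
\bbB_s(\mu)=(\mu^{\boxplus(1+s)})^{\uplus\frac1{1+s}},\qquad s\ge0.
\]
Infinite divisibility and regularity of more general mixed powers were studied in \cite{AH,Huang}. In particular, Arizmendi and Hasebe \cite{AH} proved that the only fixed points of $\bbB_1$ are the point masses and the Cauchy distributions.

Huang, Sakuma, Tseng and Ueda \cite{HSTU} recently considered the scaling limits of
\begin{equation}\label{eq:rho}
\rho_N:=D_{a}\left((\mu^{\boxplus N})^{\uplus M}\right),\qquad a=a(N)>0,\quad M=M(N)>0.
\end{equation}
Here $D_c$ is the push-forward by $x\mapsto cx$. As in \cite{HSTU}, the parameter $N\ge1$ always tends to infinity through real values. Their theorem assumes that $\mu$ has mean zero and variance one, that $a=N^\alpha$, and that $MN^{\alpha+1/2}\to t>0$. The limit is then a Cauchy distribution, a Boolean power of the semicircle law, or $\delta_0$, according as $M$ tends to $0$, $t$ or $\infty$.

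We remove the assumptions on $\mu$ and $a$, and ask which laws can be limits of \eqref{eq:rho} and when the convergence takes place. For $M\to0$ the answers are not those suggested by the theory of stable laws. A Cauchy limit needs no regular variation of $\mu$, and there is a second family of limits, which attracts only measures with slowly varying tails.

Let $F_\nu$ be the reciprocal Cauchy transform of $\nu$, and let $W$ be the principal branch of the Lambert function. The \emph{Cauchy distributions} $\bfc_\zeta$ and the \emph{Lambert laws} $\Lambda_\theta$ are defined by
\[
F_{\bfc_\zeta}(z)=z+\zeta\quad(\Im\zeta>0),\qquad
F_{\Lambda_\theta}(z)=z+\frac{z}{W(e^{-\rmi\theta}z)}\quad(0\le\theta\le\pi);
\]
see Example~\ref{ex:laws}. A law $\sigma$ is \emph{non-degenerate} if it is not a point mass. It is \emph{strictly $\boxplus$-stable} if for every real $k\ge1$ there is $c>0$ with $\sigma^{\boxplus k}=D_c(\sigma)$. Strict $\uplus$-stability is defined in the same way.

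\begin{thm}\label{thm1}
Let $\mu$ be a probability measure on $\R$, and let $a,M$ be positive functions such that $M$ is bounded or continuous. If $\rho_N\wto\nu$ and $\nu$ is non-degenerate, then $\nu$ is one of the following:
\begin{enumerate}[\rm (1)]
\item a Cauchy distribution $\bfc_\zeta$;
\item $D_c(\Lambda_\theta^{\uplus\gamma})$, where $c,\gamma>0$ and $\theta\in[0,\pi]$;
\item $\sigma^{\uplus t}$, where $t>0$ and $\sigma$ is strictly $\boxplus$-stable;
\item a strictly $\uplus$-stable law.
\end{enumerate}
All of these laws occur. The non-degenerate limits that occur with $M\to0$ are exactly those in (1) and (2).
\end{thm}

To describe the domains of attraction, let $\mu$ be non-degenerate. For $r>0$ and $\theta\in(0,\pi)$, put
\begin{gather*}
U_\theta(r):=\int_\R\frac{x^2}{|x-re^{\rmi\theta}|^2}\,\mu(\rmd x),\qquad
J_\theta(r):=\int_\R\frac{rx}{|x-re^{\rmi\theta}|^2}\,\mu(\rmd x),\\
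V(r):=\int_\R\frac{2r^2x^2}{(r^2+x^2)^2}\,\mu(\rmd x).
\end{gather*}
The functions $U_\theta$ and $V$ are continuous and positive, and they vanish at infinity. For large $N$, let $b_\theta=b_\theta(N)$ be the largest solution $r$ of $NU_\theta(r)=1$; then $b_\theta\to\infty$. We write $U:=U_{\pi/2}$ and $b:=b_{\pi/2}$, and note that $V(r)=-rU'(r)$. The first of our two conditions is
\begin{equation}\label{C}\tag{$\mathrm{C}_\theta$}
J_\theta(r)=o(V(r)),\qquad r\to\infty.
\end{equation}
The second one, for $\theta\in[0,\pi]$, requires a positive function $\ell$ such that, for every $\lambda>1$ and as $r\to\infty$,
\begin{equation}\label{Pi}\tag{$\Pi_\theta$}
\frac{\mu((r,\lambda r])}{\ell(r)}\to\frac{\theta}{\pi}\log\lambda,\qquad
\frac{\mu([-\lambda r,-r))}{\ell(r)}\to\Big(1-\frac{\theta}{\pi}\Big)\log\lambda.
\end{equation}
This is a two-sided form of de Haan's $\Pi$-variation \cite[Chapter 3]{BGT}.

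\begin{thm}\label{thm2}
Let $\mu$ be a non-degenerate probability measure on $\R$, and let $a,M$ be positive functions such that $M\to t\in[0,\infty]$.
\begin{enumerate}[\rm (1)]
\item Let $t=0$ and $\theta\in(0,\pi)$. Then $\rho_N\wto\bfc_{e^{\rmi\theta}}$ if and only if
\[
\text{\eqref{C} holds},\qquad aMb_\theta\to1,\qquad \frac{M}{NV(b_\theta)}\to0.
\]
In this case the convergence also holds in total variation.
\item Let $t=0$ and $\theta\in[0,\pi]$. Then $\rho_N\wto\Lambda_\theta$ if and only if
\[
\text{\eqref{Pi} holds},\qquad aMb\to1,\qquad \frac{M}{NV(b)}\to1.
\]
\item Let $0<t\le\infty$. Then $\rho_N$ converges weakly if and only if $D_a(\mu^{\uplus MN})$ converges weakly to some law $\beta$. In this case $\rho_N\wto\bbB_{1/t}(\beta)$, where $1/\infty=0$.
\end{enumerate}
\end{thm}

\begin{rem}
Replacing $(a,M)$ by $(ca,\gamma M)$ replaces a limit $\nu$ by $D_c(\nu^{\uplus\gamma})$. By Theorem~\ref{thm1}, parts (1) and (2) therefore cover every non-degenerate limit with $M\to0$. They are the main content of Theorem~\ref{thm2}. Part (3) is an easy consequence of the commutation relation in \cite{BN}, and for $t<\infty$ it is essentially contained in \cite[Theorem 6.3]{BP}. By that theorem, the condition in (3) is equivalent to the convergence in law of $a(X_1+\dots+X_{\lfloor MN\rfloor})$, where the $X_j$ are classically independent with law $\mu$.
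\end{rem}

Every symmetric $\mu\ne\delta_0$ satisfies $(\mathrm C_{\pi/2})$, so it has a Cauchy limit for suitable $a$ whenever $M\to0$ fast enough. Example~\ref{ex:final} recovers the theorem of \cite{HSTU}, and exhibits a further trichotomy inside the regime $M\to0$. The choice $M=1/N$ determines the non-degenerate large-time scaling limits of the Belinschi--Nica semigroup.

\begin{cor}\label{cor}
Let $\mu$ be non-degenerate. Every non-degenerate weak limit of $D_{a(s)}(\bbB_s(\mu))$ as $s\to\infty$, where $a(s)>0$, has the form (1) or (2) of Theorem~\ref{thm1}. Moreover:
\begin{enumerate}[\rm (1)]
\item the limit is $\bfc_{e^{\rmi\theta}}$ for some $a$ if and only if \eqref{C} holds and $N^2V(b_\theta(N))\to\infty$;
\item the limit is $\Lambda_\theta^{\uplus\gamma}$ for some $a$ if and only if \eqref{Pi} holds with $\ell(r)=\gamma(\log r)^{-2}$.
\end{enumerate}
\end{cor}

The idea of reading off the Cauchy limit from the F-transform of $\mu^{\boxplus N}$ near the origin is taken from \cite{HSTU}. There the transform is compared with that of the semicircle law. In our setting the dilations of $\mu^{\boxplus N}$ may have no non-degenerate limit, so we work with the subordination equation directly.

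Section~\ref{sec2} collects the analytic tools, including a convergence of types lemma for dilations combined with Boolean powers. Theorem~\ref{thm1} is proved in Section~\ref{sec3}. Theorem~\ref{thm2} and Corollary~\ref{cor} are proved in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection*{Notation}
We write $\calP$ for the set of Borel probability measures on $\R$; weak limits are always taken in $\calP$. The open upper half-plane is $\C^+$, and $\overline{\C^+}:=\C^+\cup\R$. On $\overline{\C^+}\setminus\{0\}$ we use the logarithm with $\arg w\in[0,\pi]$. The relation $f\sim g$ means $f/g\to1$.

\subsection{F-transform and Boolean convolution}
A \emph{Pick function} is an analytic map $P:\C^+\to\overline{\C^+}$. It has a unique representation
\[
P(z)=c+dz+\int_\R\frac{1+xz}{x-z}\,\tau(\rmd x),
\]
where $c\in\R$, the number $d\ge0$ is the non-tangential limit of $P(z)/z$ at infinity, and $\tau$ is a finite measure. We use the following classical facts. The measure $(1+x^2)\tau(\rmd x)$ is the vague limit of $\pi^{-1}\Im P(x+\rmi y)\,\rmd x$ as $y\downarrow0$ (Stieltjes inversion). If $P_n$ are Pick functions and $P_n(z_n)$ is bounded for some $z_n\to z\in\C^+$, then $(P_n)$ is locally bounded. If $P_n\to P$ pointwise, then the convergence is locally uniform and $\tau_n\to\tau$ vaguely on $\R$.

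For $\mu\in\calP$ and $z\in\C^+$, set
\[
G_\mu(z):=\int_\R\frac{\mu(\rmd x)}{z-x},\qquad F_\mu(z):=\frac1{G_\mu(z)},\qquad E_\mu(z):=F_\mu(z)-z.
\]

\begin{prop}[see \cite{BV,SW}]\label{prop:E}
The map $\mu\mapsto E_\mu$ is a bijection from $\calP$ onto the set of Pick functions with $d=0$. The measure $\tau_\mu$ representing $E_\mu$ vanishes exactly when $\mu$ is a point mass. Moreover, $\mu_n\wto\mu$ if and only if $E_{\mu_n}\to E_\mu$ pointwise on $\C^+$.
\end{prop}

Boolean powers are defined by $E_{\mu^{\uplus q}}=qE_\mu$ \cite{SW}. Thus
\begin{equation}\label{eq:scale}
E_{D_c(\mu^{\uplus q})}(z)=cq\,E_\mu(z/c),\qquad c,q>0,
\end{equation}
and $D_c(\mu^{\uplus q})$ is jointly continuous in $(c,q,\mu)$. In particular, replacing $a$ and $M$ by asymptotically equivalent functions does not affect the weak convergence of $\rho_N$.

\subsection{Subordination and the Belinschi--Nica semigroup}

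\begin{prop}[{\cite{BB}; \cite[Theorem 1 and Section 2.7]{BN}}]
For $\mu\in\calP$ and $s\ge0$, there is an analytic map $\omega=\omega_{\mu,s}:\C^+\to\C^+$ such that
\[
\omega(z)=z+sE_\mu(\omega(z)),\qquad F_{\mu^{\boxplus(1+s)}}=F_\mu\circ\omega.
\]
Furthermore, $\bbB_s\circ\bbB_u=\bbB_{s+u}$ for all $s,u\ge0$.
\end{prop}

It follows at once that
\begin{equation}\label{eq:sub}
E_{\bbB_s(\mu)}=E_\mu\circ\omega_{\mu,s},\qquad \omega_{\mu,s}(z)=z+sE_{\bbB_s(\mu)}(z).
\end{equation}
Hence $\bbB_s(\mu)$ is non-degenerate if and only if $\mu$ is, and $E_{\bbB_s(\mu)}$ is constant if and only if $E_\mu$ is. The next estimate is of the kind used by Biane \cite{Biane} for free convolution with a semicircle law.

\begin{lem}\label{lem:est}
Let $w,w'\in\C^+$, and suppose that $z=w-sE_\mu(w)$ and $z'=w'-sE_\mu(w')$ belong to $\C^+$. Then
\begin{gather}
1+|w|^2\ge s\,\tau_\mu(\R),\label{eq:large}\\
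|z-z'|\ge\frac{s\,|w-w'|^3}{2(1+|w|^2)(1+|w'|^2)}\int_\R\frac{\tau_\mu(\rmd x)}{1+x^2}.\label{eq:holder}
\end{gather}
In particular, for $z\in\C^+$, the only solution $w\in\C^+$ of $w-sE_\mu(w)=z$ is $\omega_{\mu,s}(z)$.
\end{lem}

\begin{proof}
Put $\eta(\rmd x)=s(1+x^2)\tau_\mu(\rmd x)$, $f(x)=1/(x-w)$ and $g(x)=1/(x-\overline{w'})$. Since $\Im z=(1-\int|f|^2\,\rmd\eta)\Im w$, we have $\int|f|^2\,\rmd\eta<1$, and likewise $\int|g|^2\,\rmd\eta<1$. Next, $z-z'=(w-w')(1-\int f\bar g\,\rmd\eta)$, and
\[
\Re\Big(1-\int f\bar g\,\rmd\eta\Big)\ge\frac12\int|f-g|^2\,\rmd\eta
=\frac{|w-\overline{w'}|^2}{2}\int\frac{\eta(\rmd x)}{|x-w|^2|x-w'|^2}.
\]
Both inequalities now follow from $|w-\overline{w'}|\ge|w-w'|$ and $|x-w|^2\le(1+x^2)(1+|w|^2)$. Uniqueness is trivial if $s\tau_\mu=0$, and follows from \eqref{eq:holder} otherwise.
\end{proof}

The point $w=c\,\omega_{\mu,uq}(z/c)$ solves $w-ucqE_\mu(w/c)=z$. Uniqueness therefore gives the commutation relation of \cite{BN} in the form
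\begin{equation}\label{eq:comm}
\bbB_u\big(D_c(\mu^{\uplus q})\big)=D_c\big(\bbB_{uq}(\mu)^{\uplus q}\big).
\end{equation}
With $p=p(N):=NM(N)$, we obtain
\begin{equation}\label{eq:two}
\rho_N=D_a\big(\bbB_{N-1}(\mu)^{\uplus p}\big)=\bbB_{(N-1)/p}\big(D_a(\mu^{\uplus p})\big).
\end{equation}
If $M$ is bounded for large $N$, there is thus an $\varepsilon>0$ such that $\rho_N\in\bbB_\varepsilon(\calP)$ for large $N$.

Part (2) of the following lemma is a form of superconvergence; compare \cite{Wang,BWZ,BBH}. We prove the version that we need.

\begin{lem}\label{lem:cont}
Let $\beta_n\in\calP$, $s_n\to s\in[0,\infty)$ and $\nu_n=\bbB_{s_n}(\beta_n)$.
\begin{enumerate}[\rm (1)]
\item The sequence $\beta_n$ has a weak limit $\beta$ if and only if $\nu_n$ has a weak limit $\nu$, and then $\nu=\bbB_s(\beta)$.
\item Suppose that $s>0$, $\nu_n\wto\nu$ and $\nu$ is non-degenerate. Then $E_\nu$ and, for large $n$, $E_{\nu_n}$ extend continuously to $\overline{\C^+}$, and $E_{\nu_n}\to E_\nu$ uniformly on compact subsets of $\overline{\C^+}$.
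\end{enumerate}
\end{lem}

\begin{proof}
Write $\omega_n=\omega_{\beta_n,s_n}$.

(1) Suppose that $\beta_n\wto\beta$. The functions $w-s_nE_{\beta_n}(w)$ converge locally uniformly to the non-constant function $w-sE_\beta(w)$. Hurwitz's theorem and Lemma~\ref{lem:est} give $\omega_n(z)\to\omega_{\beta,s}(z)$ for $z\in\C^+$. By \eqref{eq:sub}, $\nu_n\wto\bbB_s(\beta)$.

Conversely, suppose that $\nu_n\wto\nu$. Then $\omega_n(z)\to\omega(z):=z+sE_\nu(z)\in\C^+$ and $E_{\beta_n}(\omega_n(z))\to E_\nu(z)$. Hence $(E_{\beta_n})$ is locally bounded, and each subsequential limit $P$ satisfies $P\circ\omega=E_\nu$. This determines $P$, because $\omega$ is non-constant. Since $\omega(\rmi y)\sim\rmi y$ and $E_\nu(\rmi y)=o(y)$ as $y\to\infty$, the Pick function $P$ has $d=0$. By Proposition~\ref{prop:E}, $\beta_n$ converges weakly.

(2) The limit $\beta$ is non-degenerate, so $s_n\int(1+x^2)^{-1}\tau_{\beta_n}(\rmd x)$ is bounded away from zero for large $n$. As $\omega_n(\rmi)$ is bounded, \eqref{eq:holder} with $z'=\rmi$ gives $|\omega_n(z)|\le C(1+|z|)$, with $C$ independent of $n$. A second use of \eqref{eq:holder} shows that the $\omega_n$ are uniformly $\frac13$-H\"older continuous on each bounded subset of $\C^+$. They therefore extend to $\overline{\C^+}$ and converge locally uniformly there. Finally, $E_{\nu_n}(z)=(\omega_n(z)-z)/s_n$.
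\end{proof}

\begin{lem}[Convergence of types]\label{lem:types}
Let $\varepsilon>0$, and let $\sigma_n,\nu_n\in\bbB_\varepsilon(\calP)$ satisfy $\nu_n=D_{c_n}(\sigma_n^{\uplus q_n})$ with $c_n,q_n>0$. Suppose that $\sigma_n\wto\sigma$ and $\nu_n\wto\nu$, that $E_\sigma$ and $E_\nu$ are non-constant, and that $E_\sigma(0)\neq0$.
\begin{enumerate}[\rm (1)]
\item If $E_\nu(0)=0$, then $q_n\to\infty$.
\item If $E_\nu(0)\ne0$, then there is a unique pair $(c,q)\in(0,\infty)^2$ with $\nu=D_c(\sigma^{\uplus q})$, and $(c_n,q_n)\to(c,q)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $E_{\nu_n}(z)=c_nq_nE_{\sigma_n}(z/c_n)$ on $\overline{\C^+}$. Lemma~\ref{lem:cont}(2) at $z=0$ gives $c_nq_n\to k:=E_\nu(0)/E_\sigma(0)\in[0,\infty)$. If $1/c_n\to h\in[0,\infty)$ along a subsequence, the same lemma gives $E_\nu(z)=kE_\sigma(hz)$. Since $E_\nu$ is non-constant, this forces $k>0$ and $h>0$.

In case (1) we have $k=0$, and hence $c_n\to0$. By tightness $D_{c_n}(\sigma_n)\wto\delta_0$, so $c_nE_{\sigma_n}(\rmi/c_n)\to0$. As $E_\nu(\rmi)\ne0$, it follows that $q_n\to\infty$.

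In case (2), the first paragraph shows that $c_n$ is bounded. Exchanging the roles of $\sigma_n$ and $\nu_n$ shows that $1/c_n$ is bounded. Thus $(c_n,q_n)$ stays in a compact subset of $(0,\infty)^2$, and each limit point satisfies $\nu=D_c(\sigma^{\uplus q})$. Any pair with this property has $cq=k$. Two different pairs would give $E_\sigma(\lambda z)=E_\sigma(z)$ for some $\lambda\in(0,1)$, and then $E_\sigma\equiv E_\sigma(0)$ by iteration. So the pair is unique.
\end{proof}

\subsection{Cauchy distributions and Lambert laws}

\begin{ex}\label{ex:laws}
(1) The law $\bfc_\zeta$ has density $\Im\zeta/(\pi|x+\zeta|^2)$. These are exactly the non-degenerate laws $\nu$ with constant $E_\nu$. By \eqref{eq:sub}, $\bbB_u(\bfc_\zeta)=\bfc_\zeta$.

(2) The function $W$ is analytic on $\C\setminus(-\infty,-1/e]$ and satisfies $W(\xi)e^{W(\xi)}=\xi$ and $W(0)=0$. It is positive on $(0,\infty)$, preserves the upper and lower half-planes, and tends to infinity with $\xi$; see \cite{CGHJK}. Continuation from $(0,\infty)$ gives
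\[
\Im W(\xi)+\operatorname{Arg}W(\xi)=\operatorname{Arg}\xi,\qquad \xi\notin(-\infty,0],
\]
for the principal argument. Hence $\Im W(\xi)$ lies strictly between $0$ and $\operatorname{Arg}\xi$ when $\xi\notin\R$. For $\theta\in[0,\pi]$, it follows that
\[
E(z):=\frac{z}{W(e^{-\rmi\theta}z)}=\exp\big(\rmi\theta+W(e^{-\rmi\theta}z)\big)
\]
maps $\C^+$ into $\C^+$. Also $E(z)/z\to0$ at infinity. Thus $\Lambda_\theta$ is a probability measure, and $E=E_{\Lambda_\theta}$ satisfies
\begin{equation}\label{eq:lambert}
E(z)\big(\log E(z)-\rmi\theta\big)=z,\qquad E(0)=e^{\rmi\theta}.
\end{equation}
In particular, $E(w(\log w-\rmi\theta))=w$ on the open set $E(\C^+)$. Taking $w=e^uE(z)$ gives $E(e^uz+ue^uE(z))=e^uE(z)$ for small $u\ge0$, and then for all $u\ge0$ by analyticity in $u$. By Lemma~\ref{lem:est} and \eqref{eq:sub}, this means that
\begin{equation}\label{eq:selfsim}
\bbB_u(\Lambda_\theta)=D_{e^u}(\Lambda_\theta),\qquad u\ge0.
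\end{equation}
\end{ex}

\begin{rem}
The law $\mathfrak s$ with moments $n^n/n!$ appears in limit theorems of M{\l}otkowski \cite{Ml} and of Sakuma and Yoshida \cite{SY} for multiplicative free powers. It satisfies $\int(1-zx)^{-1}\mathfrak s(\rmd x)=1/(1+W(-z))$, so $\Lambda_\pi$ is the image of $\mathfrak s$ under $x\mapsto1/x$.
\end{rem}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

We first check that all the listed laws occur. For (1), take $\mu=\bfc_\zeta$, $M=1/N$ and $a=1$. For (2), take $\mu=\Lambda_\theta$, $M=\gamma/N$ and $a=ce^{1-N}$, and use \eqref{eq:selfsim}. For (3), take $\mu=\sigma$ and $M=t$, and choose $a$ with $D_a(\sigma^{\boxplus N})=\sigma$. For (4), take $\mu=\nu$ and $M=N$, choose $a$ with $D_a(\nu^{\uplus N^2})=\nu$, and use \eqref{eq:two} and Lemma~\ref{lem:cont}(1).

Now suppose that $\rho_N\wto\nu$, where $\nu$ is non-degenerate. Recall that $p(N)=NM(N)$. We begin with the shorter case.

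\begin{proof}
{\bf The case of continuous unbounded $M$.}
Choose $N_n\to\infty$ with $M(N_n)\to\infty$, and fix $q\in(0,1)$. For large $n$, continuity gives $N_n'\le N_n$ with $p(N_n')=q\,p(N_n)$. Then $N_n'\to\infty$ and $M(N_n')\ge qM(N_n)\to\infty$. By \eqref{eq:two} and Lemma~\ref{lem:cont}(1), $D_a(\mu^{\uplus p})\wto\nu$ along both sequences. Therefore
\[
D_{a(N_n)}\big(\mu^{\uplus q\,p(N_n)}\big)\wto\nu^{\uplus q},\qquad
D_{a(N_n')}\big(\mu^{\uplus q\,p(N_n)}\big)\wto\nu.
\]
The classical convergence of types theorem gives $\nu^{\uplus q}=D_c(\nu)$ for some $c>0$, that is, $\nu^{\uplus 1/q}=D_{1/c}(\nu)$. Hence $\nu$ is strictly $\uplus$-stable.
\end{proof}

For bounded $M$, we compare the times $N$ and $N+up(N)$. This device comes from Beurling regular variation, where it also leads to the Go{\l}\k{a}b--Schinzel equation that appears in \eqref{eq:GS}; see \cite{BGT,Ost}.

\begin{proof}
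{\bf The case of bounded $M$.}
Only large $N$ matter, so this case includes $M\to0$. If $E_\nu$ is constant, then $\nu$ is a Cauchy distribution. Assume from now on that $E_\nu$ is non-constant. For some $\varepsilon>0$, the set $\bbB_\varepsilon(\calP)$ contains $\rho_N$ for large $N$. It also contains $\nu$ by Lemma~\ref{lem:cont}(1), and it is invariant under every $\bbB_u$. For $u\ge0$ and $N'=N+up(N)$, formulas \eqref{eq:comm} and \eqref{eq:two} give
\begin{equation}\label{eq:shift}
\rho_{N'}=D_{a(N')/a(N)}\Big(\bbB_u(\rho_N)^{\uplus p(N')/p(N)}\Big).
\end{equation}

\emph{Step 1: $E_\nu(0)\ne0$.}
By \eqref{eq:sub} and \eqref{eq:large}, we can fix $u$ so large that $E_{\bbB_u(\nu)}(0)\ne0$. Suppose that $E_\nu(0)=0$. Lemma~\ref{lem:types}(1), applied to \eqref{eq:shift}, gives $p(N+up(N))/p(N)\to\infty$. Start from a large $N_0$ and put $N_{j+1}=N_j+up(N_j)$. Then $p(N_j)$ increases, so $N_j\to\infty$, and
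\[
\frac{p(N_{j+1})-p(N_j)}{N_{j+1}-N_j}=\frac1u\Big(\frac{p(N_{j+1})}{p(N_j)}-1\Big)\to\infty.
\]
The Stolz--Ces\`aro theorem yields $M(N_j)=p(N_j)/N_j\to\infty$, a contradiction.

\emph{Step 2: a functional equation.}
Letting $z\to0$ in \eqref{eq:sub} gives
\[
E_{\bbB_u(\nu)}(0)=E_\nu\big(uE_{\bbB_u(\nu)}(0)\big).
\]
By Step 1, $E_{\bbB_u(\nu)}(0)\neq0$ for every $u\ge0$. Apply Lemma~\ref{lem:types}(2) to \eqref{eq:shift} along arbitrary sequences $N_n\to\infty$ and $u_n\to u$. We obtain unique numbers $A(u),B(u)>0$ such that
\begin{equation}\label{eq:AB}
\nu=D_{B(u)}\big(\bbB_u(\nu)^{\uplus A(u)}\big),
\end{equation}
and $p(N_n+u_np(N_n))/p(N_n)\to A(u)$. The same lemma, with $\sigma_n=\bbB_{u_n}(\nu)$ and $\nu_n=\nu$, shows that $A$ and $B$ are continuous. Consequently,
\begin{equation}\label{eq:ratio}
\frac{p(N+up(N))}{p(N)}\to A(u)\qquad\text{uniformly for }u\in[0,1].
\end{equation}
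By \eqref{eq:comm} and \eqref{eq:AB}, $\bbB_v(\nu)=D_{B(u)}(\bbB_{u+vA(u)}(\nu)^{\uplus A(u)})$. Insert this into \eqref{eq:AB} with $v$ in place of $u$. Uniqueness gives
\begin{equation}\label{eq:GS}
A(u+vA(u))=A(u)A(v),\quad B(u+vA(u))=B(u)B(v),\qquad u,v\ge0.
\end{equation}

If $A(u)<1$ for some $u$, then $v=u/(1-A(u))$ satisfies $u+vA(u)=v$, so $A(v)=A(u)A(v)$. This is impossible. Thus $A\ge1$, and $A$ is non-decreasing by \eqref{eq:GS}. If $A(u)=1$ for some $u>0$, then $A$ is also periodic, so $A\equiv1$. Otherwise $A$ is strictly increasing, and the symmetry of $A(u)A(v)$ gives $u+vA(u)=v+uA(v)$. In both cases
\[
A(u)=1+\kappa u\qquad\text{for some }\kappa\ge0.
\]

\emph{Step 3: if $\kappa>0$, then $M\to\kappa$ and $\nu$ has the form (3).}
Start from a large $N_0$ and put $N_{j+1}=N_j+p(N_j)$. As in Step 1, \eqref{eq:ratio} gives $N_j\to\infty$ and $p(N_j)/N_j\to\kappa$. Every $N\ge N_0$ equals $N_j+up(N_j)$ for some $j$ and some $u\in[0,1]$. By \eqref{eq:ratio},
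\[
p(N)-\kappa N=p(N_j)-\kappa N_j+o(p(N_j))=o(N).
\]
Hence $M\to\kappa$, and $D_{a(N)}(\mu^{\boxplus N})=\rho_N^{\uplus1/M}\wto\sigma:=\nu^{\uplus1/\kappa}$. For $k\ge1$, it follows that
\[
D_{a(N)}(\mu^{\boxplus kN})\wto\sigma^{\boxplus k},\qquad D_{a(kN)}(\mu^{\boxplus kN})\wto\sigma.
\]
By the classical convergence of types theorem, $\sigma$ is strictly $\boxplus$-stable.

\emph{Step 4: if $\kappa=0$, then $\nu$ has the form (2).}
Now \eqref{eq:GS} gives $B(u)=e^{-\gamma u}$ for some $\gamma\in\R$, so that $\bbB_u(\nu)=D_{e^{\gamma u}}(\nu)$. Write $E=E_\nu$, which maps $\C^+$ into $\C^+$. By \eqref{eq:sub},
\[
e^{\gamma u}E(e^{-\gamma u}z)=E\big(z+ue^{\gamma u}E(e^{-\gamma u}z)\big).
\]
Differentiation at $u=0$ yields $\gamma(E-zE')=EE'$. Thus $\gamma\ne0$ and $(\gamma z/E)'=E'/E$. We integrate, and find the constant by letting $z\to0$. With $\zeta:=E(0)\in\overline{\C^+}\setminus\{0\}$, this gives
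\begin{equation}\label{eq:ode}
\frac{\gamma z}{E(z)}=\log E(z)-\log\zeta.
\end{equation}
If $\gamma<0$, the left side has negative real part at $z=\rmi y$, so $|E(\rmi y)|<|\zeta|$. Then $\gamma\rmi y=E(\rmi y)(\log E(\rmi y)-\log\zeta)$ is bounded for $y>0$, which is absurd. Hence $\gamma>0$.

By \eqref{eq:ode}, the function $h(z)=\gamma z/E(z)$ satisfies $he^h=\gamma z/\zeta$ and tends to $0$ with $z$. So $h(z)=W(\gamma z/\zeta)$ for small $z\in\C^+$, and therefore on all of $\C^+$. In view of \eqref{eq:scale}, $\nu=D_c(\Lambda_\theta^{\uplus\gamma})$ with $\theta=\arg\zeta$ and $c=|\zeta|/\gamma$.

Finally, if $M\to0$, then Step 3 excludes $\kappa>0$, so only (1) and (2) can occur.
\end{proof}

\begin{rem}
Theorem~\ref{thm1} fails without any hypothesis on $M$. Define $\mu$ by $E_\mu(z)=\rmi+z^{\rmi}$, and take $MN=1/a=e^{2\pi\lfloor N\rfloor}$. Then $D_a(\mu^{\uplus MN})=\mu$, so $\rho_N\wto\mu$ by \eqref{eq:two}. The laws (1)--(3) arise with bounded $M$, so their transforms are continuous at $0$, whereas $E_\mu$ is not. Also, \eqref{eq:scale} shows that $\mu^{\uplus2}$ is not of the form $D_c(\mu)$ with $c>0$.
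\end{rem}

\section{Proof of Theorem \ref{thm2}}\label{sec4}

If $t>0$, then $(N-1)/p\to1/t$. Part (3) therefore follows from \eqref{eq:two} and Lemma~\ref{lem:cont}(1).

For parts (1) and (2), assume that $M\to0$. Put
\[
r=r(N):=\frac1{aM},\qquad \Omega_N(z):=\frac{\omega_{\mu,N-1}(rMz)}{r},\qquad w_N:=\omega_{\mu,N-1}(0).
\]
By \eqref{eq:sub} and \eqref{eq:two}, $E_{\rho_N}(z)=\frac N{N-1}(\Omega_N(z)-Mz)$. Hence
\begin{equation}\label{eq:equiv}
\rho_N\wto\nu\quad\Longleftrightarrow\quad\Omega_N\to E_\nu\ \text{ on }\C^+.
\end{equation}
If $\nu$ is non-degenerate, the convergence on the right is then locally uniform on $\overline{\C^+}$, by Lemma~\ref{lem:cont}(2). In particular,
\begin{equation}\label{eq:wN}
\rho_N\wto\bfc_{e^{\rmi\theta}}\ \text{ or }\ \rho_N\wto\Lambda_\theta\quad\Longrightarrow\quad \frac{w_N}{r(N)}\to e^{\rmi\theta}.
\end{equation}
The point $w_N$ does not depend on $a$ or $M$. It is continuous in $N>1$ by Lemma~\ref{lem:cont}(2), and $|w_N|\to\infty$ by \eqref{eq:large}. For every large $R$ we may therefore choose $N(R)\ge2$ with
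\begin{equation}\label{eq:NR}
|w_{N(R)}|=R,\qquad\text{and then }N(R)\to\infty\text{ as }R\to\infty.
\end{equation}

Next, define
\[
Q(w):=\int_\R\frac{x}{x-w}\,\mu(\rmd x)=1-wG_\mu(w).
\]
Then $w-(N-1)E_\mu(w)=F_\mu(w)(1-NQ(w))$. By Lemma~\ref{lem:est}, for $z\in\C^+$ the point $\Omega_N(z)$ is the unique solution $w\in\C^+$ of
\begin{equation}\label{eq:main}
\frac{F_\mu(rw)}{r}\,\big(1-NQ(rw)\big)=Mz.
\end{equation}
As $r\to\infty$, we have $F_\mu(rw)/r\to w$ locally uniformly on $\C^+$, because $D_{1/r}(\mu)\wto\delta_0$.

Finally, let $R>0$ and $\phi,\psi\in(0,\pi)$. Direct computation gives
\begin{equation}\label{eq:Q}
Q(Re^{\rmi\phi})=U_\phi(R)-e^{-\rmi\phi}J_\phi(R),\qquad \Im Q(Re^{\rmi\phi})=J_\phi(R)\sin\phi,
\end{equation}
and
\[
J_\phi(R)-J_\psi(R)=(\cos\phi-\cos\psi)\int_\R\frac{2R^2x^2\,\mu(\rmd x)}{|x-Re^{\rmi\phi}|^2|x-Re^{\rmi\psi}|^2}.
\]
Since $1-|\cos\phi|\le|x-Re^{\rmi\phi}|^2/(x^2+R^2)\le2$, we get
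\begin{equation}\label{eq:J}
\frac{|\cos\phi-\cos\psi|}{4}\le\frac{|J_\phi(R)-J_\psi(R)|}{V(R)}\le\frac{|\cos\phi-\cos\psi|}{(1-|\cos\phi|)(1-|\cos\psi|)}.
\end{equation}
The definition of $V$ also shows that
\begin{equation}\label{eq:V}
V(\lambda R)\le\max(\lambda^2,\lambda^{-2})\,V(R),\qquad\lambda>0.
\end{equation}

\subsection{The Cauchy limit}
Under \eqref{C}, compactness of the rescalings of $Q$ takes the place of a limit theorem for $\mu^{\boxplus N}$.

\begin{lem}\label{lem:normal}
Assume \eqref{C}, and put $f_R(w):=(Q(Rw)-U_\theta(R))/V(R)$. Every sequence $R_n\to\infty$ has a subsequence along which $f_{R_n}$ converges locally uniformly on $\C^+$. Each limit $f$ satisfies $f(e^{\rmi\theta})=0$ and $f\not\equiv0$.
\end{lem}

\begin{proof}
By \eqref{eq:Q}, $f_R(e^{\rmi\theta})=-e^{-\rmi\theta}J_\theta(R)/V(R)\to0$, and
\[
\Im f_R(\lambda e^{\rmi\phi})=\frac{J_\phi(\lambda R)\sin\phi}{V(R)}.
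\]
By \eqref{C}, \eqref{eq:J} and \eqref{eq:V}, this is uniformly bounded for large $R$ when $\lambda e^{\rmi\phi}$ ranges over a compact subset of $\C^+$. Hence the derivatives $f_{R_n}'$ are locally bounded, and so are the $f_{R_n}$. Montel's theorem gives the subsequence. The lower bound in \eqref{eq:J} yields $|\Im f(e^{\rmi\phi})|\ge\frac14|\cos\phi-\cos\theta|\sin\phi$, so $f\not\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(1)]
{\bf Sufficiency.}
Replacing $a$ by an equivalent function, we may assume that $r=b_\theta$. Since $NU_\theta(r)=1$, equation \eqref{eq:main} becomes
\begin{equation}\label{eq:cauchy}
\frac{F_\mu(rw)}{r}\,f_r(w)+\frac{M}{NV(r)}\,z=0.
\end{equation}
Fix $z\in\C^+$. Every sequence $N_n\to\infty$ has a subsequence along which the left side converges locally uniformly to $wf(w)$, with $f$ as in Lemma~\ref{lem:normal}. By Hurwitz's theorem, \eqref{eq:cauchy} has solutions tending to $e^{\rmi\theta}$ along that subsequence. By uniqueness they equal $\Omega_N(z)$. Hence $\Omega_N(z)\to e^{\rmi\theta}$, and \eqref{eq:equiv} gives $\rho_N\wto\bfc_{e^{\rmi\theta}}$.

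{\bf Necessity.}
By \eqref{eq:wN}, $w_N\in\C^+$ for large $N$, and $\theta_N:=\arg w_N\to\theta$. Letting $z\to0$ in \eqref{eq:main}, with $w=\Omega_N(z)$, gives $NQ(w_N)=1$. Thus $J_{\theta_N}(|w_N|)=0$ by \eqref{eq:Q}. Take $N=N(R)$ as in \eqref{eq:NR}. The upper bound in \eqref{eq:J} gives
\[
|J_\theta(R)|=|J_\theta(R)-J_{\theta_{N(R)}}(R)|=o(V(R)),
\]
which is \eqref{C}.

The sufficiency part now applies to $M^*:=V(b_\theta)\to0$ and $a^*:=1/(M^*b_\theta)$. Using \eqref{eq:wN} for both $(a,M)$ and $(a^*,M^*)$, we get $r\sim|w_N|\sim b_\theta$, that is, $aMb_\theta\to1$. We may thus assume again that $r=b_\theta$. Put $z=\rmi$ and $w=\Omega_N(\rmi)$ in \eqref{eq:cauchy}. Since $\Omega_N(\rmi)\to e^{\rmi\theta}$, Lemma~\ref{lem:normal} shows that the first term tends to zero. Hence $M/(NV(b_\theta))\to0$.

{\bf Total variation.}
Suppose that $\rho_N\wto\bfc_{e^{\rmi\theta}}$. By Lemma~\ref{lem:cont}(2), $G_{\rho_N}(z)\to1/(z+e^{\rmi\theta})$ uniformly on compact subsets of $\overline{\C^+}$. By Stieltjes inversion, on each bounded interval $\rho_N$ has a density for large $N$, and these densities converge uniformly to the Cauchy density. As the latter has total mass one, the convergence holds in total variation.
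\end{proof}

\subsection{The Lambert limit}
For $\theta\in[0,\pi]$, consider the measure
\[
m_\theta(\rmd x):=\frac{\theta-\arg x}{\pi x}\,\rmd x\qquad\text{on }\R\setminus\{0\}.
\]
Its density is $\theta/(\pi x)$ for $x>0$ and $(1-\theta/\pi)/|x|$ for $x<0$.

\begin{lem}\label{lem:abel}
Assume \eqref{Pi}. As $R\to\infty$, we have $V(R)\sim\ell(R)$, $V(R)=o(U(R))$, and
\begin{equation}\label{eq:abel}
\frac{Q(Rw)-U(R)}{V(R)}\to\rmi\theta-\log w\qquad\text{locally uniformly on }\C^+.
\end{equation}
\end{lem}

\begin{proof}
Let $L(R):=\mu(\{R<|x|\le2R\})$. By \eqref{Pi}, $L(\lambda R)/\ell(R)\to\log2$ for every $\lambda\ge1$. So $L$ is a measurable slowly varying function, and $\ell(\lambda R)\sim\ell(R)$ for all $\lambda>0$. Consequently $n_R:=\ell(R)^{-1}D_{1/R}(\mu)$ converges vaguely to $m_\theta$ on $\R\setminus\{0\}$.

By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there is $R_0$ such that
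\[
L(\lambda R)\le2\max(\lambda^{1/2},\lambda^{-1/2})L(R)\qquad\text{whenever }R,\lambda R\ge R_0.
\]
In particular $R\ell(R)\to\infty$. Sum over the shells $2^k<|x|\le2^{k+1}$ with $2^kR\ge R_0$, and note that the other shells lie in $|x|\le2R_0/R$. For large $R$ and all integers $K\ge1$, we obtain
\[
\int_{\{|x|\le2^{-K}\}\cup\{|x|>2^K\}}\min(|x|,|x|^{-1})\,n_R(\rmd x)\le C\sum_{|k|\ge K}2^{-|k|/2}+\frac{2R_0}{R\ell(R)}.
\]
Therefore $\int g\,\rmd n_R\to\int g\,\rmd m_\theta$ for each continuous $g$ with $|g(x)|\le C\min(|x|,|x|^{-1})$.

The choice $g(x)=2x^2/(1+x^2)^2$ gives $V(R)/\ell(R)\to1$. The function
\[
g(x)=\frac{x}{x-w}-\frac{x^2}{1+x^2}=\frac{x(1+xw)}{(x-w)(1+x^2)}
\]
satisfies the required bound locally uniformly in $w\in\C^+$, and
\[
\int g\,\rmd m_\theta=\frac\theta\pi(\rmi\pi-\log w)-\Big(1-\frac\theta\pi\Big)\log w=\rmi\theta-\log w.
\]
This gives pointwise convergence and local boundedness in \eqref{eq:abel}, hence locally uniform convergence. Taking real parts at $w=\rmi\lambda$, we find
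\[
\frac{U(R)}{V(R)}\ge\frac{U(R)-U(\lambda R)}{V(R)}\to\log\lambda.
\]
As $\lambda>1$ is arbitrary, $V(R)=o(U(R))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(2)]
Write $E=E_{\Lambda_\theta}$.

{\bf Sufficiency.}
We may assume that $r=b$, so that $NU(r)=1$ and $M\sim NV(r)$. By Lemma~\ref{lem:abel}, the left side of \eqref{eq:main}, divided by $M$, converges locally uniformly to $w(\log w-\rmi\theta)$. By \eqref{eq:lambert}, this function takes the value $z$ at $w=E(z)\in\C^+$. Hurwitz's theorem and uniqueness give $\Omega_N(z)\to E(z)$, so $\rho_N\wto\Lambda_\theta$.

{\bf Necessity.}
By \eqref{eq:wN}, $r\to\infty$. Put $\eta_N:=(N/M)D_{1/r}(\mu)$ and
\[
g_N(w):=\frac{NQ(rw)-1}{M}=-\frac1M+\int_\R\frac{x}{x-w}\,\eta_N(\rmd x).
\]
We shall show that $\eta_N\to m_\theta$ vaguely on $\R\setminus\{0\}$.

Let $w=E(z)$ be a point of the open set $\mathcal O:=E(\C^+)$. Since $\Omega_N\to E$ locally uniformly and $E$ is non-constant, there are $z_N\to z$ with $\Omega_N(z_N)=w$. Then \eqref{eq:main} and \eqref{eq:lambert} give
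\begin{equation}\label{eq:gN}
g_N(w)\to-\frac zw=\rmi\theta-\log w,\qquad w\in\mathcal O.
\end{equation}
Choose two distinct points $\lambda e^{\rmi\phi},\lambda e^{\rmi\psi}\in\mathcal O$. By \eqref{eq:Q} and \eqref{eq:gN}, both $(N/M)J_\phi(\lambda r)$ and $(N/M)J_\psi(\lambda r)$ are bounded for large $N$. By \eqref{eq:J} and \eqref{eq:V}, so is $NV(r)/M$. Define
\[
\tau_N(\rmd x):=\frac{x^2}{(1+x^2)^2}\,\eta_N(\rmd x),\qquad P_N(w):=\int_\R\frac{1+xw}{x-w}\,\tau_N(\rmd x).
\]
Since $P_N(\rmi)=\rmi NV(r)/(2M)$, the Pick functions $P_N$ are locally bounded for large $N$. Integrating the identity
\[
\frac{x}{x-w}=\frac{x^2}{1+x^2}+\frac{x^3w-x/w}{(1+x^2)^2}+\Big(w+\frac1w\Big)\frac{1+xw}{x-w}\,\frac{x^2}{(1+x^2)^2}
\]
against $\eta_N$, we obtain real numbers $c_{0,N},c_{1,N},c_{2,N}$ with
\[
g_N(w)=c_{0,N}+c_{1,N}w+\frac{c_{2,N}}w+\Big(w+\frac1w\Big)P_N(w).
\]

Given a sequence $N_n\to\infty$, pass to a subsequence along which $P_N$ converges to a Pick function $P$. Along it, $\tau_N$ converges vaguely to the measure $\tau$ representing $P$. Evaluation at three distinct points of $\mathcal O$ shows that the $c_{j,N}$ converge to real numbers $c_j$. By \eqref{eq:gN} and the identity theorem,
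\[
\Big(w+\frac1w\Big)P(w)=\rmi\theta-\log w-c_0-c_1w-\frac{c_2}w,\qquad w\in\C^+.
\]
Thus $P$ extends continuously to $\R\setminus\{0\}$, where $\Im P(x)=x(\theta-\arg x)/(1+x^2)$. Stieltjes inversion gives $\tau(\rmd x)=x^2(1+x^2)^{-2}m_\theta(\rmd x)$ on $\R\setminus\{0\}$. This does not depend on the subsequence, so $\eta_N\to m_\theta$ vaguely there.

Now take $N=N(R)$ as in \eqref{eq:NR}, and set $\ell(R):=M(N)/N$. By \eqref{eq:wN}, $R/r\to1$. As $m_\theta$ has no atoms,
\[
\frac{\mu((R,\lambda R])}{\ell(R)}=\eta_N\big((R/r,\lambda R/r]\big)\to m_\theta((1,\lambda])=\frac\theta\pi\log\lambda.
\]
The negative half-line is treated in the same way. This proves \eqref{Pi}.

Finally, put $M^*:=NV(b)=V(b)/U(b)$ and $a^*:=1/(M^*b)$. By Lemma~\ref{lem:abel}, $M^*\to0$. By the sufficiency part, the corresponding measures $\rho_N^*$ converge to $\Lambda_\theta$. Since $\rho_N=D_{a/a^*}((\rho_N^*)^{\uplus M/M^*})$, Lemma~\ref{lem:types}(2) gives $a\sim a^*$ and $M\sim M^*$. The two remaining conditions follow.
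\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $N=1+s$ and $M=1/N$. The first assertion follows from Theorem~\ref{thm1}, and (1) follows from Theorem~\ref{thm2}(1).

For (2), apply Theorem~\ref{thm2}(2) with $M=1/(\gamma N)$. The function $U$ is continuous and strictly decreasing, and $U(b)=1/N$. Hence a suitable $a$ exists if and only if \eqref{Pi} holds and
\begin{equation}\label{eq:BN}
R\Big(\frac1U\Big)'(R)=\frac{V(R)}{U(R)^2}\to\frac1\gamma,\qquad R\to\infty.
\end{equation}
If \eqref{eq:BN} holds, integration gives $U(R)\sim\gamma/\log R$, and so $V(R)\sim\gamma(\log R)^{-2}$. Conversely, the last relation gives $U(R)=\int_R^\infty V(x)\,\rmd x/x\sim\gamma/\log R$, and hence \eqref{eq:BN}. It remains to recall that $V\sim\ell$ by Lemma~\ref{lem:abel}.
\end{proof}

\begin{ex}\label{ex:final}
(1) Let $\mu$ have mean zero and variance one. Dominated convergence gives $R^2U(R)\to1$, $R^2V(R)\to2$ and
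\[
R^2J_{\pi/2}(R)=-\int_\R\frac{Rx^3}{x^2+R^2}\,\mu(\rmd x)\to0.
\]
So $(\mathrm C_{\pi/2})$ holds, $b\sim\sqrt N$ and $NV(b)\to2$. For $M\to0$ and $c>0$, we conclude that $\rho_N\wto\bfc_{\rmi c}$ if and only if $aM\sqrt N\to c$. If instead $M\to t\in(0,\infty]$ and $a^2MN\to c^2$ with $c\ge0$, then Theorem~\ref{thm2}(3) and the Boolean central limit theorem \cite{SW,BP} give
\[
\rho_N\wto\bbB_{1/t}\big(\tfrac12(\delta_{-c}+\delta_c)\big).
\]
For $c=0$ this is $\delta_0$. For $c^2=t<\infty$ it is the $t$-th Boolean power of the standard semicircle law $\bbB_1(\frac12(\delta_{-1}+\delta_1))$, by \eqref{eq:comm}. Taking $a=N^\alpha$ recovers the three cases of \cite[Theorem 1.1]{HSTU}.

(2) Let $\gamma>0$, and let $\mu$ be symmetric with $\mu(\{|x|>R\})=(\log R)^{-1/\gamma}$ for $R\ge e$. Then $(\Pi_{\pi/2})$ holds with $\ell(R)=\gamma^{-1}(\log R)^{-1-1/\gamma}$. Lemma~\ref{lem:abel} and integration give $U(R)\sim(\log R)^{-1/\gamma}$, so $\log b\sim N^\gamma$ and $NV(b)\sim N^{-\gamma}/\gamma$. By symmetry and \eqref{eq:J}, neither \eqref{C} nor \eqref{Pi} holds for $\theta\ne\pi/2$. Let $M=N^{-\alpha}$ with $\alpha>0$. Theorems~\ref{thm1} and~\ref{thm2} give three cases:
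\begin{itemize}
\item if $\alpha>\gamma$ and $a=1/(Mb)$, then $\rho_N\wto\bfc_{\rmi}$;
\item if $\alpha=\gamma$ and $a=\gamma/(Mb)$, then $\rho_N\wto\Lambda_{\pi/2}^{\uplus\gamma}$;
\item if $\alpha<\gamma$, then no choice of $a$ gives a non-degenerate limit.
\end{itemize}
\end{ex}

\end{document}
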